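# Time Complexity of the Hypervolume Indicator Gradient Field: A Short Proof by Collecting Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypervolume indicator scores a set of $\mu$ points by the volume that their objective vectors dominate. Emmerich and Deutz showed that its gradient with respect to $\mu$ decision vectors in $\mathbb{R}^d$ can be computed from the objective values and their Jacobians in time $\Theta(\mu d+\mu\log\mu)$ for two and three objectives, and $\mathcal{O}(\mu d+\mu^2)$ for four.

This paper gives a short, self-contained proof of these bounds for the real RAM with arithmetic operations and comparisons. For differentiable objective functions it applies wherever the gradient exists, including points with duplicate coordinates. Once the order of the coordinates is fixed, the indicator is a polynomial, which is written down and differentiated term by term. With four objectives it suffices to apply inclusion–exclusion and collect like terms. The lower bound follows by counting polynomials.

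**Keywords:** Hypervolume Indicator, Set Gradient, Inclusion–Exclusion, Dimension Sweep, Computational Complexity.

## 1 Introduction

A finite approximation to a Pareto front can be improved by moving all of its points in the direction in which the hypervolume indicator grows fastest [2]. Every such step requires a gradient. The cost of computing it was studied by Emmerich and Deutz [1, Theorem 5], who obtained matching upper and lower bounds for two and three objectives and a quadratic upper bound for four.

Their proof interprets each partial derivative as the size of a face of the dominated region. The algorithms that measure these faces, and the hardness results behind the lower bound, come from other papers. This raises three questions:

- Can the gradient be obtained without identifying faces?
- Can four objectives be handled without maintaining a three-dimensional geometric structure?
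- Can the lower bound be proved directly, by counting?

One observation answers all three: for a fixed order of the coordinates, the indicator is a polynomial. The upper bounds hold because this polynomial has few terms. The lower bound holds because at least $\mu!$ different polynomials occur. The only algorithmic tools used without proof are sorting, radix sorting and balanced search trees.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 obtains the gradient from any signed sum of boxes that describes the dominated region. Section 5 constructs short sums of this kind, proves the lower bound and assembles the main result, Theorem 4.

## 2 Related Work

The algorithm in [1] classifies the points by dominance and then performs one sweep per objective. These sweeps call the update schemes of Beume et al. [3] and, for four objectives, of Guerreiro et al. [4]. The lower bound uses two reductions. Both lead back to the uniform gap problem, whose hardness rests on bounds for the number of components of semialgebraic sets [5]. Deutz et al. [6] extend the approach through faces to the Hessian.

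Parts of this proof can be exchanged. For four objectives one can use the linked-list algorithm of Guerreiro and Fonseca [7] or the box decomposition of Lacour et al. [8], and a program for the indicator can be differentiated by the method of Baur and Strassen [9]. These routes still require a geometric algorithm for four objectives to be verified, and they leave the lower bound as it is. The closest to ours is [8], which also scans a three-dimensional description of linear size once per point. It relies on a partition theorem, an update theorem and a size bound for local upper bounds. Here a one-line identity and the uniqueness of coefficients take their place.

The ingredients of the present proof are known. Unique weighted sums of orthants are the vertex representations of Esperança and Samet [10]. Inclusion–exclusion with cancellation for unions of orthants is studied by Giglio and Wynn [11]. Equation (6) below corresponds to the standard recursion for Hilbert series of monomial ideals [12], and its numerical form underlies the WFG algorithm [13]. Emmerich [14] uses inclusion–exclusion in a study of set-gradient methods. The staircase sweep is due to Kung et al. [15] and was applied to the indicator in [3].

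The lower bound adapts the classical counting argument for sorting to points on a linear front, the kind of instance used in [1,3]. It uses the standard principle that an arithmetic program which is correct on an open set computes a formal identity (see [16] for a recent application to the indicator). The contribution of this paper is the way these ingredients combine into a short proof.

## 3 Formal Definitions

### 3.1 Hypervolume Indicator and Gradient Problem

Let $\mathbf f:\mathbb R^d\to\mathbb R^m$ be a differentiable function to be maximized, with $m\ge2$ fixed, and let $\mu\geq 2$. Translate the reference point to the origin. For $\mathbf Y=(\mathbf y^{(1)},\dots,\mathbf y^{(\mu)})\in\mathbb R^{\mu m}$ the hypervolume indicator is

$$\mathcal H(\mathbf Y)=\lambda\Big(\bigcup_{i=1}^{\mu}[\mathbf 0,\mathbf y^{(i)}]\Big),$$

where $\lambda$ is Lebesgue measure and $[\mathbf 0,\mathbf y]$ is empty if $\mathbf y$ has a negative coordinate. For $\mathbf X=(\mathbf x^{(1)},\dots,\mathbf x^{(\mu)})\in\mathbb R^{\mu d}$ put $\mathbf F(\mathbf X)=(\mathbf f(\mathbf x^{(1)}),\dots,\mathbf f(\mathbf x^{(\mu)}))$ and $\mathcal H_{\mathbf F}=\mathcal H\circ\mathbf F$.

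The problem, as posed at the start of [1, Section 5], is to compute $\nabla\mathcal H_{\mathbf F}(\mathbf X)$ from $\mathbf Y=\mathbf F(\mathbf X)$ and the Jacobians $\mathbf f'(\mathbf x^{(i)})$. (The wording of [1, Theorem 5] also lists $\nabla\mathcal H$ among the data, but its proof charges for computing it, and so do we.) If $\mathcal H$ is differentiable at $\mathbf Y$, the chain rule gives

$$\frac{\partial\mathcal H_{\mathbf F}}{\partial x^{(i)}_j}(\mathbf X)=\sum_{k=1}^m\frac{\partial\mathcal H}{\partial y^{(i)}_k}(\mathbf Y)\,\frac{\partial f_k}{\partial x_j}(\mathbf x^{(i)}).\tag{1}$$

Time means worst-case time on a deterministic real RAM. The operations on real numbers are $+,-,\times,\div$ and comparison, each at unit cost.

### 3.2 Expansions

Let $\mathbb N=\{1,2,\dots\}$. For $u\in\mathbb N^\ell$, let $[u]$ be the characteristic function of $\{g\in\mathbb N^\ell: g\le u\}$, with componentwise order. Then $[u][v]=[u\wedge v]$, where $\wedge$ is the componentwise minimum.

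Fix an integer $n$. An *expansion* of a function $\varphi$ on $\mathbb N^\ell$ is a list of terms $c[u]$, with $c\in\mathbb Z$ and $u\in\{1,\dots,n\}^\ell$, whose sum is $\varphi$. To *collect* an expansion is to merge terms with the same $u$ and drop terms with coefficient zero. For fixed $\ell$, an expansion with $s$ terms is collected in time $\mathcal O(n+s)$ by radix sorting the vectors $u$.

**Lemma 1.** *A collected expansion of $\varphi$ has no more terms than any other expansion of $\varphi$.*

*Proof.* Fix $u$ and consider $\sum_{\varepsilon\in\{0,1\}^\ell}(-1)^{\varepsilon_1+\dots+\varepsilon_\ell}\varphi(u+\varepsilon)$. For $\varphi=[v]$ this factors as $\prod_k(\mathbf 1_{u_k\le v_k}-\mathbf 1_{u_k+1\le v_k})$, which is $1$ if $v=u$ and $0$ otherwise. By linearity it equals the total coefficient of $[u]$ in any expansion of $\varphi$. Hence a vector $u$ that survives collecting occurs in every expansion. □

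### 3.3 Ranks

Objective vectors with a coordinate $\le0$ contribute no volume. Number the others $1,\dots,n$, where $n\le\mu$. For each $k$ sort them, breaking ties arbitrarily, to obtain a permutation $\pi_k$ with

$$0\le y_k^{(\pi_k(1))}\le\dots\le y_k^{(\pi_k(n))}.\tag{2}$$

The *rank vector* of $\mathbf y^{(i)}$ is $(\pi_1^{-1}(i),\dots,\pi_m^{-1}(i))$. Let $R$ be the set of the $n$ rank vectors.

More generally, a *rank set* is a set $Q\subseteq\{1,\dots,n\}^\ell$ in which no two vectors agree in any coordinate. Its dominated region has the characteristic function $D_Q=\max_{q\in Q}[q]$, with $D_\emptyset=0$.

## 4 The Gradient Field from an Expansion

To $u\in\{1,\dots,n\}^m$ assign the monomial $M_u=\prod_{k=1}^m y_k^{(\pi_k(u_k))}$.

**Theorem 1.** *Let $\sum c[u]$ be an expansion of $D_R$ with $s$ terms, and let $P=\sum c\,M_u$ be the corresponding polynomial. Then $\nabla P(\mathbf Y)$ can be computed in time $\mathcal O(\mu+s)$. If $\mathcal H$ is differentiable at $\mathbf Y$, then $\nabla\mathcal H(\mathbf Y)=\nabla P(\mathbf Y)$.*

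*Proof.* Each term contributes to only $m$ partial derivatives, which gives the time bound.

Let $C\subseteq\mathbb R^{\mu m}$ consist of the points that satisfy (2) and are $\le0$ in every coordinate in which $\mathbf Y$ is $\le0$. At a point of $C$ write $z_k(a)=y_k^{(\pi_k(a))}$ and $z_k(0)=0$. For $g\in\{1,\dots,n\}^m$ let $w(g)$ be the volume of the cell $\prod_k[z_k(g_k-1),z_k(g_k)]$. Up to null sets, the dominated region is the disjoint union of the cells with $D_R(g)=1$. Therefore, on $C$,

$$\mathcal H=\sum_gD_R(g)\,w(g)=\sum c\sum_{g\le u}w(g)=\sum c\prod_kz_k(u_k)=P.$$

The set $C$ is convex, contains $\mathbf Y$ and has nonempty interior. So the derivative of $\mathcal H-P$ at $\mathbf Y$ vanishes in the directions $\mathbf Y'-\mathbf Y$ with $\mathbf Y'\in C$, and these directions span $\mathbb R^{\mu m}$. □

*Remark 1.* If $\mathbf Y$ has no zero coordinate and no duplicate values in any objective, it lies in the interior of $C$. Differentiability is then automatic. Dominated points need no special treatment.

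## 5 Efficient Computation

### 5.1 Short Expansions from One Sweep

**Theorem 2.** *Let $Q\subseteq\{1,\dots,n\}^\ell$ be a rank set. For $\ell=2,3$, an expansion of $D_Q$ with at most $8n$ terms can be computed in time $\mathcal O(n\log n)$. For $\ell=4$, an expansion with $\mathcal O(n^2)$ terms can be computed in time $\mathcal O(n^2)$.*

*Proof.* Write the at most $n$ elements of $Q$ as $(q_i,h_i)$, with last coordinates $h_1>h_2>\cdots$. Let $E_i=D_{\{q_1,\dots,q_i\}}$ and $E_0=0$. Then

$$D_Q(g,h)=\sum_{i:\,h_i\ge h}(E_i-E_{i-1})(g),\tag{3}$$

because the sum runs over an initial segment of the indices and telescopes. So it suffices to expand each increment $E_i-E_{i-1}$ and replace its terms $c[u]$ by $c[(u,h_i)]$.

*Case $\ell=2$.* Here $E_i=[\max_{j\le i}q_j]$, so each increment has at most two terms.

*Case $\ell=3$.* List the maximal elements $a_1,\dots,a_t$ of $\{q_1,\dots,q_i\}$ by increasing first coordinate. Their second coordinates decrease, so for each $g$ the indices $j$ with $g\le a_j$ form an interval. A nonempty interval has one more element than it has consecutive pairs. Hence

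$$E_i=\sum_{j=1}^{t}[a_j]-\sum_{j=1}^{t-1}[a_j\wedge a_{j+1}].\tag{4}$$

Keep the list in a balanced search tree. To process the next point $q$, locate its position by first coordinate. If it has a right neighbor and that neighbor is $\ge q$, do nothing. Otherwise insert $q$, and delete its left neighbor for as long as it has one that is $\le q$. This yields the new list of maximal elements.

Inserting or deleting an element $b$ between neighbors $a$ and $a'$ changes the right side of (4) by

$$\pm\big([b]-[a\wedge b]-[b\wedge a']+[a\wedge a']\big),\tag{5}$$

where terms involving a missing neighbor are omitted. The changes made while processing $q_i$ form an expansion of $E_i-E_{i-1}$. Each point is inserted at most once and deleted at most once. This gives at most $8n$ terms in time $\mathcal O(n\log n)$.

*Case $\ell=4$.* Maintain a collected expansion $E_{i-1}=\sum c[u]$. The points $q_1,\dots,q_{i-1}$ form a three-dimensional rank set, so this expansion has at most $8n$ terms, by the previous case and Lemma 1. By inclusion–exclusion,

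$$E_i-E_{i-1}=[q_i]\,(1-E_{i-1})=[q_i]-\sum c\,[u\wedge q_i].\tag{6}$$

This expands the increment in at most $8n+1$ terms. Append them to the expansion of $E_{i-1}$ and collect to obtain that of $E_i$. Each of the at most $n$ steps takes time $\mathcal O(n)$. □

For four objectives the staircase enters only through the bound $8n$. The algorithm itself, shown in Figure 1, uses no search tree and no dominance test.

> **Algorithm:** GradCollect
>
> **Input:** $\mathbf Y\in\mathbb R^{4\mu}$ at which $\mathcal H$ is differentiable
>
> **Output:** $\nabla\mathcal H(\mathbf Y)$
>
> 1. Compute the rank vectors $(q_i,h_i)$ in order of decreasing $h_i$.
> 2. Set the output to zero and let $E$ be the empty expansion.
> 3. **For** $i=1,\dots,n$:
>    - (a) $G\leftarrow[q_i]-\sum_{c[u]\in E}c\,[u\wedge q_i]$.
>    - (b) For each term $c[u]$ of $G$, add the four partial derivatives of $c\,M_{(u,h_i)}$ at $\mathbf Y$ to the corresponding output entries.
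>    - (c) $E\leftarrow\operatorname{collect}(E+G)$.

**Fig. 1.** The gradient in objective space for four objectives

*Example 1.* The contributing points of [1, Example 3] are $a=(3,10,8)$, $b=(12,11,7)$, $c=(14,4,5)$ and $e=(6,12,4)$. The sweep gives

$$P=a_1a_2a_3+(b_1b_2-a_1a_2)\,b_3+(c_1c_2-b_1c_2)\,c_3+(e_1e_2-e_1b_2)\,e_3 .$$

The derivatives with respect to the third coordinates are $30$, $102$, $8$ and $6$, in agreement with [1]. The others require no further sweep. For instance, $\partial P/\partial b_1=b_2b_3-c_2c_3=57$.

### 5.2 A Lower Bound by Counting Polynomials

**Theorem 3.** *Let $m\ge2$, $d\ge1$ and $\mathbf f(\mathbf x)=(1-x_1,x_1,\dots,x_1)$. In the model of Section 3.1, computing $\nabla\mathcal H_{\mathbf F}$ requires at least $\log_3\mu!$ comparisons in the worst case. This holds even if the objective vectors are positive, mutually non-dominated and without duplicate values in any objective.*

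*Proof.* Take $\mathbf x^{(i)}=(t_i,0,\dots,0)$. For a permutation $\sigma$ let $U_\sigma$ be the open set $0<t_{\sigma(1)}<\dots<t_{\sigma(\mu)}<1$. These inputs have the stated properties. The slice of the dominated region at first coordinate $1-\tau$ is the union of the cubes $[0,t_i]^{m-1}$ with $t_i\le\tau$. Integrating over $\tau\in(0,1)$ shows that on $U_\sigma$ the indicator equals

$$P_\sigma(t)=\sum_{i=1}^{\mu-1}\big(t_{\sigma(i+1)}-t_{\sigma(i)}\big)\,t_{\sigma(i)}^{m-1}+\big(1-t_{\sigma(\mu)}\big)\,t_{\sigma(\mu)}^{m-1}.$$

The only monomial of degree $m-1$ identifies $\sigma(\mu)$, and the monomials in two variables identify the consecutive pairs. So $P_\sigma$ determines $\sigma$. Since $P_\sigma(0)=0$, the $\mu!$ polynomial maps $\nabla P_\sigma$ are distinct.

An algorithm that makes at most $T$ comparisons on these inputs has at most $3^T$ execution paths. Along each path, the derivatives it reports with respect to $t_1,\dots,t_\mu$ form a fixed rational map of $t$. A rational map other than $\nabla P_\sigma$ agrees with $\nabla P_\sigma$ only within the zero set of a nonzero polynomial, and finitely many such null sets cannot cover $U_\sigma$. Hence each $\nabla P_\sigma$ is the map of some path, and $3^T\ge\mu!$. □

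### 5.3 Time Complexity of the Gradient

**Theorem 4** (Emmerich and Deutz [1]). *Let $\mathbf f$ be differentiable, and let $\mathcal H$ be differentiable at $\mathbf F(\mathbf X)$. In the model of Section 3.1, the time complexity of computing $\nabla\mathcal H_{\mathbf F}(\mathbf X)$ from $\mathbf F(\mathbf X)$ and the Jacobians $\mathbf f'(\mathbf x^{(i)})$ is $\Theta(\mu d+\mu\log\mu)$ for $m=2,3$ and $\mathcal O(\mu d+\mu^2)$ for $m=4$.*

*Proof.* Computing the ranks takes time $\mathcal O(\mu\log\mu)$. Theorems 2 and 1 then give $\nabla\mathcal H$ in time $\mathcal O(\mu\log\mu)$ for $m=2,3$ and $\mathcal O(\mu^2)$ for $m=4$. Equation (1) adds $\mathcal O(\mu d)$. Conversely, writing the output takes $\mu d$ steps, and Theorem 3 gives $\Omega(\mu\log\mu)$. □

Evaluating (1) needs no comparisons of real numbers, so the bound $\Omega(\mu\log\mu)$ holds for $\nabla\mathcal H$ as well. This also recovers [1, Theorem 4].

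### 5.4 Points Where $\mathcal H$ Is Not Differentiable

The gradient of $\mathcal H_{\mathbf F}$ can exist where that of $\mathcal H$ does not [1, Remark 4]. The following supplement shows that the same algorithm is correct at these points. The bounds of Theorem 4 therefore hold on the whole domain of $\nabla\mathcal H_{\mathbf F}$.

**Proposition 1.** *Let $\mathbf f$ be differentiable and let $P$ be as in Theorem 1. Whenever the left side of (1) exists, equation (1) holds with $P$ in place of $\mathcal H$ on the right.*

*Proof.* Fix $i$ and put $\gamma_k=\partial P/\partial y_k^{(i)}(\mathbf Y)$. Let $\delta(\mathbf v)$ be the change in $\mathcal H$ when $\mathbf v$ is added to $\mathbf y^{(i)}$.

The function $\mathcal H$ is continuous. It is also convex in each single coordinate, because the dominated length on a line parallel to the $k$-th axis is the maximum of $0$ and some of the $k$-th coordinates. At interior points of the set $C$ from Theorem 1, its tangent lines have the slopes given by $\nabla P$. Letting these points tend to $\mathbf Y$ gives $\delta(t\mathbf e_k)\ge\gamma_kt$ for all real $t$.

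The characteristic function of $[\mathbf 0,\mathbf y^{(i)}+\mathbf v]$ is $\prod_k(\mathbf 1_{[0,y_k^{(i)}]}+\eta_k)$, where $\eta_k$ is a function of the $k$-th variable with $\int|\eta_k|\le|v_k|$. Multiplying out and integrating over the complement of the other boxes gives

$$\delta(\mathbf v)=\sum_k\delta(v_k\mathbf e_k)+\mathcal O(\|\mathbf v\|^2)\ \ge\ \gamma\cdot\mathbf v-\mathcal O(\|\mathbf v\|^2).$$

Substitute $\mathbf v=\mathbf f(\mathbf x^{(i)}+t\mathbf e_j)-\mathbf f(\mathbf x^{(i)})$ and divide by $t$. The limits $t\downarrow0$ and $t\uparrow0$ show that the left side of (1) is both at least and at most $\gamma\cdot\frac{\partial\mathbf f}{\partial x_j}(\mathbf x^{(i)})$. □

## 6 Conclusions and Outlook

The bounds of Emmerich and Deutz follow from two counts: the number of terms in one polynomial piece of the indicator, and the number of different pieces. Collecting terms always gives a shortest expansion. The linear size bound in three dimensions therefore turns plain inclusion–exclusion into a quadratic algorithm in four.

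The analysis assumes exact arithmetic. Signed sums can lose accuracy in floating point, and the practical behavior of the algorithm has not been examined here. The quadratic bound is not claimed to be optimal, and for the value of the indicator Chan [17] achieves $\mathcal O(\mu^{4/3}\operatorname{polylog}\mu)$ with four objectives. It would be interesting to know whether a subquadratic bound has an equally short proof.
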